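# DISCOVERY BARRIERS WITHOUT BURN-IN: A SHORT PROOF FOR THOMPSON SAMPLING ON PATH-TRAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a route succeeds only if all its links do, Thompson sampling (TS) can wait a very long time before trying the best route. Anonymous (2026) proves that, on overlapping path-traps with uniform priors, the expected wait grows factorially in the number $m$ of private edges. That proof couples TS to an auxiliary process and uses different arguments before and after a burn-in time. We give a shorter proof that treats all rounds alike. Averaged over the data, the competitor's posterior density after $n$ observations equals $n+1$ times the probability that two binomial variables agree. A one-line estimate shows that these densities sum to at most $144/p^2$ on $(0,p/2]$, where $p$ is the reliability of the competing edge. A union bound then gives the full theorem, with the same conclusions and a threshold on $m$ no larger than the original. The same estimate shortens and strengthens the companion upper bound for calibrated priors.

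## 1 INTRODUCTION

In reliable routing, a learner repeatedly chooses a path whose success probability is the product of unknown link probabilities. Thompson sampling (Thompson, 1933) scores each path by multiplying independent posterior samples. Under uniform priors, a path with $m$ unobserved links has mean score at most $2^{-m}$, so a short, inferior route may keep winning.

Anonymous (2026) calls this the *compositional discovery barrier*. The main theorem of that paper (its Theorem 1) gives a factorial lower bound on the first time an optimal route is selected. Its Theorem 2 shows that a length-calibrated prior removes the delay.

The difficulty is that the competitor is itself being learned, so its early samples may be low. The original proof splits time at a burn-in $n_p$. Before $n_p$, it bounds the competitor's posterior density by $n+1$. After $n_p$, it excludes low samples through the beta–binomial identity and two applications of Hoeffding's inequality. It then chooses $n_p$ and the threshold on $m$ to make both errors small.

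We ask: *Can a single estimate control the competitor in every round?* It can, if the density is averaged over the observations before it is bounded. On $(0,p/2]$, the bound $n+1$ then improves to $(n+1)(1-p/12)^n$, which is summable from $n=0$. Our contributions are:

1. We prove the factorial lower bound at full strength, with no burn-in, coupled process, Hoeffding inequality, or beta–binomial identity. The calculations that remain are the binomial theorem, a geometric series, and the volume of a simplex.
2. We reuse the estimate to bound the discovery time under calibrated priors, reducing the additive term from order $(1-p)^{-4}$ to $12/(1-p)$.

Appendix A contains the entire proof of the main theorem, and Appendix B that of its companion.

## 2 Related Work

**Slow discovery in combinatorial TS.** Wang & Chen (2018) prove an exponential discovery delay, and Zhang & Combes (2021) prove a factorial one for product rewards against a fixed competing score. The use of the uniform-product tail comes from the latter work, which also treats learned competitors under linear rewards. Sharon & Zhang (2026) observe the failure experimentally on a path-trap routing instance.

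**The original argument.** The closest work is Anonymous (2026), which contains the only earlier proof of these two theorems that we know. We keep its cancellation of the shared suffix and its threshold $p/2$. We also keep its idea, used there during burn-in, of pairing a density bound with the target mean $2^{-m}$. Our new step is Lemma 1, which lets that idea cover all rounds. Lemma 2 belongs to that paper and is reproved here for completeness.

**Beta–binomial tools.** The averaged posterior density is the classical transition kernel of the Beta/Binomial Gibbs sampler (Diaconis et al., 2008). We bound it by the exponential-moment method (Chernoff, 1952). For the upper bound only, we use the order-statistic description of Beta laws, as in Agrawal & Goyal (2012). There we also charge rounds with a low competitor sample to selections of an optimal route, in the spirit of Agrawal & Goyal (2013).

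## 3 Problem Formulation

**Reliability and regret.** Each edge $e$ of a directed graph has outcomes $X_{e,t}\sim\mathrm{Bernoulli}(p_e)$, with $p_e\in(0,1)$, independent over edges and rounds. A route $\pi$ is a simple source-to-goal path with reliability $\mu(\pi)=\prod_{e\in\pi}p_e$. If $\pi_t$ is the route chosen in round $t$, the regret is $R(T)=\mathbb E\sum_{t=1}^T(\max_\pi\mu(\pi)-\mu(\pi_t))$.

**Feedback models.** Semi-bandit feedback reveals all outcomes on $\pi_t$. Cascade feedback reveals them in order, up to and including the first failure. All results below hold for both.

**Sampling rule.** Edges start with independent $\mathrm{Beta}(1,b)$ priors. In each round, an edge with $s$ observed successes and $f$ observed failures receives one independent $\mathrm{Beta}(1+s,b+f)$ sample. The route with the largest product of samples is chosen. Standard TS has $b=1$. Route-Calibrated TS (RC-TS) has $b=\lambda/H$, where $\lambda>0$ and $H$ is at least the length of every route.

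**Definition 1** (Overlapping path-trap; Anonymous, 2026). Let $0<p<\nu<1$, $m\ge2$, and $K\ge1$. The only routes are a competitor $(e_0)\circ C$ and $K$ targets $P_k\circ C$. The edge $e_0$ has reliability $p$, and each prefix $P_k$ has $m$ edges and reliability $\nu$. Prefixes may share edges with each other, but contain neither $e_0$ nor an edge of $C$. The suffix $C$ has reliability $w$, with $w=1$ if it is empty.

Write $\Delta=w(\nu-p)$ for the gap and $\tau$ for the first round in which a target is chosen.

## 4 The Discovery Barrier Without Burn-In

This section reduces discovery to a comparison of two random variables and then sums that comparison over time. Let $S_n=\sum_{t=1}^nX_{e_0,t}$, counting outcomes whether or not they are observed, so that $S_n\sim\mathrm{Bin}(n,p)$. Let $\mathcal G_n$ record all outcomes, samples, and choices in the first $n$ rounds. Define

$$
Y_n\mid\mathcal G_n\sim\mathrm{Beta}(1+S_n,\ b+n-S_n),\qquad Z=\prod_{i=1}^mU_i,
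$$

where the $U_i\sim\mathrm{Beta}(1,b)$ are independent of each other and of everything else.

### 4.1 A Two-Sided Selection Bound

**Proposition 1** (Discovery in a given round). For every $b>0$ and $n\ge0$,

$$
\Pr(\tau>n,\ Y_n<Z)\ \le\ \Pr(\tau=n+1)\ \le\ K\Pr(Y_n<Z). \tag{1}
$$

*Proof sketch.* Before discovery, comparing any one target with the competitor amounts to comparing $Z$ with $Y_n$. See Appendix A.1. □

### 4.2 The Summed Density of the Competitor

**Lemma 1** (Summed density bound). Let $b=1$, and let $f_n$ be the unconditional density of $Y_n$. Then

$$
\sum_{n\ge0}f_n(x)\le\frac{144}{p^2}\qquad\text{for }0<x\le p/2. \tag{2}
$$

*Proof sketch.* The ratio $f_n(x)/(n+1)$ is the probability that independent $\mathrm{Bin}(n,x)$ and $\mathrm{Bin}(n,p)$ variables agree, which is at most $(1-p/12)^n$. See Appendix A.2. □

Thus, for $z\le p/2$, the expected number of indices $n$ with $Y_n<z$ is at most $144z/p^2$. Since this is linear in $z$, all target scores below $p/2$ can be handled through the mean of $Z$.

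### 4.3 Lower Bounds on Delay and Regret

**Theorem 1** (Factorial discovery delay of TS). On an overlapping path-trap, put $a=K[\log(2/p)]^m/m!$. For every integer $T\ge0$, standard TS satisfies

$$
\Pr(\tau\le T)\le\frac{144K}{p^2\,2^m}+aT. \tag{3}
$$

In particular, if $m\ge m_0(p,K):=\lceil\log_2(576K/p^2)\rceil$, then

$$
\Pr(\tau>T)\ge\Big(\frac34-aT\Big)_+,\qquad
\mathbb E[\tau]\ge\frac1{8a},\qquad
R(T)\ge\frac{\Delta T}{2}\ \text{ for }T\le\frac1{4a}. \tag{4}
$$

*Proof sketch.* Sum the upper bound in (1) over $n<T$. By Lemma 1, values $Z\le p/2$ contribute at most $144K\,\mathbb E[Z]/p^2$ in total. Values $Z>p/2$ contribute at most $a$ per round. See Appendix A.3. □

The conclusions (4), with $m_0=O(1+\log K+\log(1/p))$, are exactly Theorem 1 of Anonymous (2026). The explicit threshold there is $\lceil\log_2(4Kn_p(n_p+1))\rceil$ with $n_p\ge16/p^2$, so ours is never larger. For $p=0.55$ and $K=4$, the threshold falls from 21 to 13.

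## 5 Discovery Under Calibrated Priors

The lower bound in (1) gives the other half of the separation. It requires that a calibrated product be large with probability bounded away from zero.

**Lemma 2** (Calibrated product tail; Anonymous, 2026). If $mb\le\lambda$ and $0<q<1$, then

$$
\Pr(Z\ge q)\ge\eta_\lambda(q):=\frac12\Big(\min\Big\{1,\frac{1-q}{2\lambda}\Big\}\Big)^{\lambda}.
$$

*Proof sketch.* Apply Markov's inequality to $\sum_i(1-U_i)$ and rescale. See Appendix B.1. □

**Theorem 2** (Bounded discovery time of RC-TS). On an overlapping path-trap, with $q=(1+p)/2$, RC-TS satisfies

$$
\mathbb E[\tau]\le\frac1{\eta_\lambda(q)}+\frac{12}{1-p}. \tag{5}
$$

Its expected regret in the rounds before $\tau$ is $\Delta(\mathbb E[\tau]-1)$.

*Proof sketch.* By (1) and Lemma 2, $\Pr(\tau>n)\le\Pr(\tau=n+1)/\eta_\lambda(q)+\Pr(Y_n\ge q)$. Sum over $n$, applying the binomial estimate behind Lemma 1 to the failures of $e_0$. See Appendix B.2. □

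The original bound is $2/\eta_\lambda(q)+C_p$, where $C_p=4e^{-c}/(1-e^{-c})^2$ and $c=(1-p)^2/8$. It follows from (5), because $C_p\ge4(1-c)/c^2\ge224/(1-p)^4$.

## 6 Discussion and Conclusion

For $\lambda=1$ and $m\ge m_0(p,K)$, the separation now reads

$$
\mathbb E_{\mathrm{TS}}[\tau]\ge\frac{m!}{8K[\log(2/p)]^m},\qquad
\mathbb E_{\text{RC-TS}}[\tau]\le\frac{20}{1-p}.
$$

In both bounds, competitor learning is controlled by one inequality, (6) below, which holds from the first round. Like the original results, ours concern first discovery against a single competing edge. With several competitors, the observation counts become adaptive, and Proposition 1 would need to be replaced.

## A Complete Proof of the Discovery Barrier

### A.1 Proof of Proposition 1

On the event $\{\tau>n\}\in\mathcal G_n$, only the competitor has been played. Under either feedback model, its first edge $e_0$ has been observed $n$ times, and no prefix edge has been observed. The suffix samples cancel, and ties have probability zero. Hence, given $\mathcal G_n$, each target beats the competitor in round $n+1$ with probability $r_n=\Pr(Y_n<Z\mid\mathcal G_n)$. The probability that some target does so lies between $r_n$ and $Kr_n$. Integrating over $\{\tau>n\}$ gives (1), after dropping the restriction $\tau>n$ in the upper bound. □

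### A.2 Proof of Lemma 1

If $A\sim\mathrm{Bin}(n,x)$ and $B\sim\mathrm{Bin}(n,y)$ are independent and $x\le y/2$, then

$$
\Pr(A\ge B)\le\mathbb E\big[(3/2)^{A-B}\big]=\Big(1+\frac x2\Big)^n\Big(1-\frac y3\Big)^n\le\Big(1-\frac y{12}\Big)^n. \tag{6}
$$

Given $S_n=s$, the density of $Y_n$ at $x$ is $(n+1)\binom nsx^s(1-x)^{n-s}=(n+1)\Pr(A=s)$. Take $A$ independent of $S_n$ and average over $s$. For $x\le p/2$, (6) gives

$$
\sum_{n\ge0}f_n(x)=\sum_{n\ge0}(n+1)\Pr(A=S_n)\le\sum_{n\ge0}(n+1)\Big(1-\frac p{12}\Big)^n=\frac{144}{p^2}.\qquad\square
$$

### A.3 Proof of Theorem 1

For every $z\in(0,1)$,

$$
\sum_{n=0}^{T-1}\Pr(Y_n<z)\le\frac{144z}{p^2}+T\,\mathbf 1\{z>p/2\}.
$$

This is trivial for $z>p/2$, and otherwise follows by integrating (2) over $(0,z)$. Since $Z$ is independent of each $Y_n$, averaging over $z=Z$ and using (1) gives

$$
\Pr(\tau\le T)\le\frac{144K}{p^2}\,\mathbb E[Z]+KT\Pr(Z>p/2).
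$$

Here $\mathbb E[Z]=2^{-m}$. The variables $x_i=-\log U_i$ have joint density $e^{-\sum_ix_i}\le1$ on the positive orthant. So $\Pr(Z>p/2)$ is at most the volume of the simplex $\{x\ge0:\sum_ix_i<\log(2/p)\}$, which is $[\log(2/p)]^m/m!$. This proves (3).

For $m\ge m_0$, the first term of (3) is at most $1/4$, which gives the survival bound in (4). Thus $\Pr(\tau>T)\ge1/2$ whenever $T\le1/(4a)$, and then $R(T)\ge\Delta T\Pr(\tau>T)\ge\Delta T/2$. Taking $T=\lfloor1/(4a)\rfloor$ gives $\mathbb E[\tau]\ge(T+1)/2\ge1/(8a)$. □

## B Complete Proof of the Calibrated Bound

### B.1 Proof of Lemma 2

This is the argument of Anonymous (2026), with its conditioning step written as a rescaling. Put $V_i=1-U_i$, $W=\sum_iV_i$, and $\varepsilon=\min\{1,(1-q)/(2\lambda)\}$. Then $Z\ge1-W$ and $\mathbb E[W]=mb/(1+b)\le\lambda$.

The vector $(V_i)$ has density $\prod_ibv_i^{b-1}$ on the unit cube. Scaling a measurable subset of the cube by $\varepsilon$ therefore multiplies its probability by $\varepsilon^{mb}\ge\varepsilon^\lambda$. With Markov's inequality, this gives

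$$
\Pr(Z\ge q)\ge\Pr(W\le2\lambda\varepsilon)\ge\varepsilon^\lambda\Pr(W\le2\lambda)\ge\varepsilon^\lambda/2.\qquad\square
$$

### B.2 Proof of Theorem 2

**Competitor tail.** Let $F_n=n-S_n\sim\mathrm{Bin}(n,1-p)$, and let $A\sim\mathrm{Bin}(n,1-q)$ be independent of it. Given $F_n=j\ge1$, the variable $1-Y_n$ has law $\mathrm{Beta}(j+b,n+1-j)$. This law stochastically dominates $\mathrm{Beta}(j,n+1-j)$, since the density ratio is proportional to the increasing function $x^b$. The latter is the law of the $j$-th smallest of $n$ independent uniform variables. Hence

$$
\Pr(Y_n\ge q\mid F_n=j)\le\Pr(A\ge j),
$$

which also holds trivially for $j=0$. Because $1-q=(1-p)/2$, inequality (6) yields

$$
\Pr(Y_n\ge q)\le\Pr(A\ge F_n)\le\Big(1-\frac{1-p}{12}\Big)^n. \tag{7}
$$

**Expected discovery time.** Write $\eta=\eta_\lambda(q)$. Since $m\le H$, Lemma 2 applies. By (1) and the independence of $Z$,

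$$
\Pr(\tau=n+1)\ge\Pr(\tau>n,\ Y_n<q\le Z)\ge\eta\,\big[\Pr(\tau>n)-\Pr(Y_n\ge q)\big].
$$

Rearranging, summing over $n\ge0$, and using (7) gives

$$
\mathbb E[\tau]=\sum_{n\ge0}\Pr(\tau>n)\le\frac1\eta\sum_{n\ge0}\Pr(\tau=n+1)+\sum_{n\ge0}\Pr(Y_n\ge q)\le\frac1\eta+\frac{12}{1-p}.
$$

Each of the $\tau-1$ rounds before discovery costs exactly $\Delta$, which gives the regret identity. □
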